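# The stopped EM algorithm as an estimator in the current status continuous mark model

Claude

*Autonomous unpublished manuscript*

**Abstract.** An event time is subject to current status censoring, and a continuous mark is seen only if the event precedes the inspection. The maximum smoothed likelihood estimator of their joint distribution function bins both coordinates and is computed by an EM algorithm. We ask what this algorithm estimates if time is not binned and the iterations, started at the uniform density, are stopped after $m$ steps. For smooth densities and $m\asymp n^a$, $0<a<2/5$, it is shown to be asymptotically normal at rate $n^{1/2}m^{-1/4}$, without asymptotic bias at the grid points of the mark. The number of mark cells may grow like a power of $n$, and the limiting variance is explicit. Under finite Sobolev smoothness, a suitable $m$ gives the pointwise minimax rate.

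**Keywords**: asymptotic normality, bivariate distribution function, censored data, early stopping, minimax rate

**AMS Subject Classification**: 62G05, 62G20, 62N02.

## 1 Introduction

Likelihood-based estimators for censored data are often computed by the self-consistency, or EM, algorithm of Turnbull (1976). Asymptotic theory usually concerns the maximizer of the likelihood, whereas the algorithm delivers an iterate. In an ill-posed problem the two can behave quite differently.

We study this difference in the current status continuous mark model. Here one observes an inspection time $T$ and, if the event time $X$ is at most $T$, a mark $Y$. Data of this type arise in vaccine trials (Hudgens, Maathuis and Gilbert, 2007). Maathuis and Wellner (2008) show that the maximum likelihood estimator of the distribution function $F_0$ of $(X,Y)$ is inconsistent, and repair it by grouping the marks into $K$ cells. For fixed $K$ the repaired estimator converges at rate $n^{1/3}$ (Groeneboom, Maathuis and Wellner, 2008). The kernel plug-in estimators of Groeneboom, Jongbloed and Witte (2012b) have rate $n^{2/5}$, but need not be distribution functions. Jongbloed, van der Meulen and Pang (2022) prove slower contraction rates for Bayesian histograms.

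Groeneboom, Jongbloed and Witte (2012a) bin both time and mark. They prove consistency of the resulting maximum smoothed likelihood estimator (MSLE), and conjecture a biased normal limit at rate $n^{2/5}$. Their Appendix B gives an EM algorithm, which is stopped when the iterate is nearly orthogonal to the gradient of the criterion. For their criterion $\psi_{-1}$, this inner product equals one minus the total mass, so it vanishes after every EM step. This raises the question when the algorithm should be stopped, and what it then estimates.

In this paper we show that stopping can replace the binning of time. The $m$th iterate is always a bivariate distribution function, but it behaves like a kernel estimator of infinite order with bandwidth $m^{-1/2}$. For smooth densities it attains every rate $n^b$, $2/5<b<1/2$, at the grid points of the mark.

Smoothing by early stopping of EM is an old idea; see Laird and Louis (1991). Resmerita, Engl and Iusem (2007) and Chae, Martin and Walker (2017) prove convergence results for integral equations, but give no statistical rates or limit distributions. For *linear* iterations, optimal rates at every order of smoothness are known (Bühlmann and Yu, 2003; Bissantz et al., 2007). Our task is to reduce EM to such an iteration. This can only be done locally, since the algorithm starts far from the truth and its densities stay far from it near one edge of the support (Remark 2.1).

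Section 2 defines the estimator, Section 3 gives its asymptotic distribution and Section 4 discusses the result. Estimates for the iterates are proved in Appendix A, and the linearization in Appendix B.

## 2 Model description and definition of the estimator

Let $(X,Y)$ have density $f_0$ on $[0,1]^2$. Let $T$ be independent of $(X,Y)$, with distribution function $G$ and density $g$ on $[0,1]$. We observe $n$ independent copies $(T_i,Z_i)$ of $(T,Y1_{\{X\le T\}})$.

Divide the mark axis into the cells $((j-1)/K,j/K]$, and write $\langle u\rangle=\int_0^1u(z)\,dz$. Let $E_K$ be the space of functions of $z$ that are constant on cells, with inner product $\langle uv\rangle$. Let $p(x,\cdot)$ be the projection of $f_0(x,\cdot)$ on $E_K$, and put
$$A(t,z)=\int_0^tp(x,z)\,dx,\qquad S=1-\langle A\rangle,\qquad \bar F_0(t,z)=\int_0^zA(t,y)\,dy .$$
Thus $\bar F_0(t,\cdot)$ interpolates $F_0(t,\cdot)$ linearly between the grid points $j/K$.

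Let the measure $V(\cdot,z)$ give mass $K/n$ to each $T_i$ for which $Z_i$ lies in the cell of $z$. Let $V_0$ give mass $1/n$ to each $T_i$ with $Z_i=0$. Their expectations have densities $gA$ and $gS$.

The EM algorithm without time cells starts at $p_0\equiv1$. With $A_k,S_k$ obtained from $p_k$ as $A,S$ are from $p$, it sets
$$p_{k+1}=p_k(R_k+Q_k),\qquad R_k(x,z)=\int_{[x,1]}\frac{V(dt,z)}{A_k(t,z)},\qquad Q_k(x)=\int_{[0,x)}\frac{V_0(dt)}{S_k(t)}. \tag{2.1}$$
Each $p_k$ is a probability density, constant in $x$ between inspection times. The log-likelihood $\ell(p_k)=\langle\int\log A_k\,dV\rangle+\int\log S_k\,dV_0$ is nondecreasing in $k$. Our estimator is
$$\hat F_{n,m}(t,z)=\int_0^zA_m(t,y)\,dy .$$

We write $\Delta u_k=u_{k+1}-u_k$, denote derivatives in time by a prime, and put
$$e_k=A_k-A,\qquad r_k=p_k/p-1,\qquad \varphi_k=\log(p_k/p),\qquad v_k=R_k+Q_k-1 .$$
Integration of (2.1) gives, with $z$ suppressed,
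$$\begin{gathered}V[0,t]\le A_{k+1}(t)\le V[0,1]+A_k(t)Q_k(t),\qquad A_{k+1}(t)\ge A_k(t)R_k(t),\\ S_{k+1}(t)\ge V_0[t,1],\qquad S_{k+1}(t)\ge S_k(t)Q_k(t+).\end{gathered}\tag{2.2}$$

**Remark 2.1.** For $x>\max_iT_i$ the multiplier in (2.1) does not depend on $z$. The fitted conditional distribution of the mark therefore remains uniform there. In general, no choice of $m$ makes $p_m$ uniformly consistent.

## 3 Asymptotic distribution of $\hat F_{n,m}$

Fix an integer $q\ge2$, a compact interval $I\subset(0,1)$ and an interior point $t_0$ of $I$. Let $H^q$ denote the $L_2$ Sobolev space. We use the following conditions.

- **(F.1)** $f_0$ is continuous and positive on $[0,1]^2$, and $\sup_z\|f_0(\cdot,z)\|_{H^q(I)}<\infty$.
- **(G.1)** $g$ is bounded away from zero and infinity on $[0,1]$, and $g\in H^q(I)$.
- **(C.1)** For some $\varepsilon>0$, the integers $K=K_n$ and $m=m_n$ satisfy $1\le K\le n^{-\varepsilon}\min(m^{3/2},\,n^{1/2}m^{-5/4})$.

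If $m\asymp n^a$ with $0<a<2/5$, then (C.1) allows $K$ to grow like a power of $n$. The noise level within one cell is
$$\eta=m^{1/4}(K/n)^{1/2}\log n\le m^{-1}n^{-\varepsilon}\log n. \tag{3.1}$$
Constants implied by $\lesssim$ do not depend on $n$, $K$, $z$ or iteration indices. We write $u\lesssim k^{a+}$ if $u\lesssim k^{a+\delta}$ for every $\delta>0$. For $k\le2$, powers and logarithms of $k$ in bounds are read as $1$.

For $t\in I$, define the uniformly positive and bounded operator
$$Wu=g\,(u/A+\langle u\rangle/S)$$
on $E_K$. Since $S+\langle A\rangle=1$,
$$Wu-\langle AWu\rangle=gu/A. \tag{3.2}$$
Let $J$ be a compact interval around $t_0$ in the interior of $I$, and consider
$$Lu=-W^{-1}(u'/p)'$$
on $J$, with Dirichlet boundary conditions. This operator is self-adjoint for the inner product $\int_J\langle uWv\rangle$. By Poincaré's inequality we can take $J$ so short that $L\ge4$. With eigenvalues $\lambda_i$ and orthonormal eigenfunctions $u_i$, define
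$$e_m^{\rm lin}=\sum_i\{1-(1-\lambda_i^{-1})^m\}\,u_i\int_J\langle u_i\,d\zeta\rangle,\qquad d\zeta=\frac{dV}{A}-\frac{dV_0}{S}. \tag{3.3}$$

**Lemma 3.1.** *Assume (F.1), (G.1) and (C.1), and fix $\alpha_*\in(1,(q+1)/2]$. On events with probability tending to one, whenever $\eta\le m^{-\alpha_*}$,*
$$\big\langle(e_m-e_m^{\rm lin})^2(t_0,\cdot)\big\rangle^{1/2}\lesssim m^{-(2q+1)/4}+m^{1-2\alpha_*+}+m^{-3/4-\alpha_*}.$$

The proof is given in the appendices. To describe the variance, put
$$a_\omega(z)=\int_0^z\frac{f_0(t_0,y)\,\partial_2F_0(t_0,y)}{f_0(t_0,y)+\omega^2\,\partial_2F_0(t_0,y)}\,dy,$$
$$\sigma^2=\frac{2(2-\sqrt2)}{\pi^{3/2}g(t_0)^{1/2}}\int_0^\infty\Big\{a_\omega(z_0)-\frac{a_\omega(z_0)^2}{1-F_0(t_0,1)+a_\omega(1)}\Big\}\,d\omega. \tag{3.4}$$

**Theorem 3.2.** *Assume (F.1), (G.1) and (C.1). Let $K\to\infty$ and $z_n\to z_0\in(0,1]$. Then*
$$\hat F_{n,m}(t_0,z_n)-\bar F_0(t_0,z_n)=\frac{m^{1/4}}{\sqrt n}\,\Xi_n+O_p\big(m^{-(2q+1)/4}\big),\qquad \Xi_n\leadsto\mathcal N(0,\sigma^2).$$
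*For fixed $K$ and a grid point $z_n=z_0$, the same holds with $p$ and $A$ replacing $f_0$ and $\partial_2F_0$ in $a_\omega$.*

**Corollary 3.3.** *Suppose in addition that either the $z_n$ are grid points, or $\partial_2F_0(t_0,\cdot)$ is Lipschitz and $K^4m^{1/2}/n\to\infty$.*

1. *If $m/n^{1/(q+1)}\to\infty$, then $n^{1/2}m^{-1/4}(\hat F_{n,m}-F_0)(t_0,z_n)\leadsto\mathcal N(0,\sigma^2)$.*
2. *If $m\asymp n^{1/(q+1)}$, then $(\hat F_{n,m}-F_0)(t_0,z_n)=O_p(n^{-(2q+1)/(4q+4)})$.*

This follows because $\bar F_0-F_0$ is zero at grid points and $O(K^{-2})$ in the Lipschitz case. For example, $q=5$, $m\asymp n^{1/5}$ and $K\asymp n^{6/25}$ then give a centered normal limit at rate $n^{9/20}$ for every $z_0$.

**Remark 3.4.** The rate in part 2 is minimax under (F.1). Perturb the uniform density by $h^{q-1/2}\chi'((x-t_0)/h)$, where $\chi$ is a small smooth bump with $\chi(0)\ne0$. The perturbation is bounded in $H^q$. It changes $F_0(t_0,z_0)$ by a multiple of $h^{q+1/2}$, and the $\chi^2$-divergence per observation is $O(h^{2q+2})$. Le Cam's two-point bound applies with $h=n^{-1/(2q+2)}$.

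**Proof of Theorem 3.2.** Take a sufficiently fine finite grid in $(1,(q+1)/2]$ containing the right endpoint. Let $\alpha_*$ be its largest element with $\eta\le m^{-\alpha_*}$, which exists by (3.1). If $\alpha_*=(q+1)/2$, the first term in Lemma 3.1 dominates. Otherwise the last two terms are bounded by
$$n^\delta\,m^{1/4}n^{-1/2}\big\{Km^{5/4}n^{-1/2}+(Km^{-3/2})^{1/2}\big\},$$
with $\delta$ as small as we like. By (C.1) this is $o(m^{1/4}n^{-1/2})$.

It remains to treat $\langle\iota\, e_m^{\rm lin}(t_0)\rangle$, where $\iota$ is the projection of $1_{(0,z_n]}$ on $E_K$. Put $b_i=\langle\iota u_i(t_0)\rangle$ and $\kappa=\sum_i\{1-(1-\lambda_i^{-1})^m\}b_iu_i$, extended by zero outside $J$. Then
$$\langle\iota\, e_m^{\rm lin}(t_0)\rangle=\frac1n\sum_{i=1}^n\Big\{1_{\{Z_i>0\}}\frac{\kappa(T_i,Z_i)}{A(T_i,Z_i)}-1_{\{Z_i=0\}}\frac{\langle\kappa(T_i,\cdot)\rangle}{S(T_i)}\Big\}. \tag{3.5}$$
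The summands have mean zero and variance $\int\langle\kappa W\kappa\rangle=\sum_i\{1-(1-\lambda_i^{-1})^m\}^2b_i^2$.

To evaluate this sum, consider
$$\rho(\lambda)=\sum_i\frac{b_i^2}{\lambda_i+\lambda}=\sup_{u\in H_0^1}\Big\{2\langle\iota u(t_0)\rangle-\int_J\langle u'^2/p+\lambda uWu\rangle\Big\}.$$
The supremum lies between those on $[t_0-\delta,t_0+\delta]$ with Dirichlet and with free boundary conditions. Freezing the coefficients at $t_0$ changes these by factors that tend to one as $\delta\downarrow0$, uniformly in $K$ and $\lambda$. The frozen problems diagonalize into scalar problems. Their values are those on the real line, multiplied by the tanh or coth of a number of order $\delta\sqrt\lambda$. Hence, uniformly in $n$ as $\lambda\to\infty$,
$$2\sqrt\lambda\,\rho(\lambda)-\gamma_n\to0,\qquad \gamma_n=\frac2\pi\int_0^\infty\big\langle\iota\,(\omega^2/p+W)^{-1}\iota\big\rangle\Big|_{t=t_0}\,d\omega .$$
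The Sherman–Morrison formula and dominated convergence give $\gamma_n\to\gamma=\sqrt\pi\sigma^2/(2-\sqrt2)>0$.

Let $\mu_n$ give mass $b_i^2/\sqrt m$ to $\lambda_i/m$. We have shown that
$$\int h\,d\mu_n\to\frac\gamma\pi\int_0^\infty h(\omega^2)\,d\omega$$
for $h(x)=1/(x+\lambda)$, $\lambda>0$. The functions $(1+x)/(x+\lambda)$ span a dense subspace of $C[0,\infty]$, so this holds whenever $(1+x)h(x)\in C[0,\infty]$. For $x\ge4/m$, the difference between $\{1-(1-1/(mx))^m\}^2$ and $(1-e^{-1/x})^2$ is $O(m^{-1}(1+x)^{-1})$. Therefore
$$m^{-1/2}\int\langle\kappa W\kappa\rangle\to\frac\gamma\pi\int_0^\infty(1-e^{-1/\omega^2})^2\,d\omega=\frac{(2-\sqrt2)\gamma}{\sqrt\pi}=\sigma^2 .$$

Finally, $\int\langle\kappa'^2\rangle\lesssim m^2\rho(m)\lesssim m^{3/2}$. Thus $\sup_t\langle\kappa^2\rangle\lesssim m$ and $|\kappa|\lesssim(Km)^{1/2}=o(n^{1/2}m^{1/4})$. Lindeberg's theorem applies to (3.5). $\square$

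## 4 Discussion

With frozen coefficients, (3.3) applies filters of the form $1-\exp(-Cm/\omega^2)$ at frequency $\omega$. All their derivatives vanish at $\omega=0$, which explains why the bias keeps improving with $q$.

The constant $\gamma_n$ is the quadratic form of the operator geometric mean of $p$ and $W^{-1}$. So the variance depends both on the density of the hidden pair and on the covariance of the observations. For $K=1$ it reduces to
$$\sigma^2=(2-\sqrt2)\{fF(1-F)/(\pi g)\}^{1/2},$$
where $f$ and $F$ are the density and distribution function of $X$ at $t_0$.

The bounds on $K$ in (C.1) come from the proof, and we do not claim that they are necessary. Off the mark grid they limit Corollary 3.3 to rates below $n^{6/13}$. We have not treated a data-dependent choice of $m$, or the endpoint $t_0=1$, where Remark 2.1 suggests different behavior.

## A Technical lemmas and proofs

We assume (F.1), (G.1) and (C.1), and take $n$ large. Iteration indices may range up to any fixed multiple of $m$. Put
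$$\xi(t,z)=V([0,t],z)-\int_0^tgA,\qquad \xi_0(t)=V_0[0,t]-\int_0^tgS .$$

**Lemma A.1.** *With probability tending to one, the following hold for all $z$.*

1. *The functions $\xi(\cdot,z)$ and $\xi_0$ are bounded by $m^{-1/4}\eta$, and oscillate by at most $m^{-1/2}\eta$ on intervals of length $m^{-1/2}$.*
2. *$V[0,1/n)=V_0(1-1/n,1]=0$.*
3. *$\int dV/A\le2$ and $\int dV_0/S\le2$.*

**Proof.** Part 1 follows from Bernstein's inequality on a grid of mesh $1/n$, and monotonicity. Part 2 fails with probability $O(1/n)$. After removal of the intervals in part 2, the integrals in part 3 have mean at most one and variance $O(K\log n/n)$. Chebyshev's inequality suffices, since $K^2\log n/n\to0$. $\square$

From now on we work on this event, and all arguments are deterministic. By (2.2), $A_k$ and $S_k$ are bounded below on compact subsets of $(0,1)$. Using $R_k$ for $x\le1/4$ and $Q_k$ otherwise, we find
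$$1+v_k\gtrsim\frac1{1+A_k(1/2)},\qquad A_{k+1}(1/2)\le C+A_k(1/2)Q_k(1/2). \tag{A.1}$$
Together with part 3, this bounds $p_k$ above and below for bounded $k$. So we may take $k$ large where needed.

The first estimate uses the entropy argument of Csiszár and Tusnády (1984).

**Lemma A.2.** $\int_0^1\{\langle(\sqrt{A_k}-\sqrt A)^2\rangle+(\sqrt{S_k}-\sqrt S)^2\}\,dt\lesssim1/k$.

**Proof.** Let $M\le4$ be the multiplier in (2.1) computed from $A$ and $S$. Then $(1+v_k)/M$ is a weighted mean of the ratios $A/A_k$ and $S/S_k$. Since $pM$ is a probability density, Jensen's inequality gives
$$\iint pM\log(1+v_k)\ge\ell(p)-\ell(p_k)+\iint pM\log M\ge\ell(p)-\ell(p_k).$$
Summing and using monotonicity of the likelihood, we get
$$k\{\ell(p)-\ell(p_k)\}\le\iint pM\log p_k\le\iint pM\log(pM)\lesssim1 .$$

For fixed $z$ and $b\in[1/2,1]$, define
$$\Gamma_k=\int_{[0,b]}\log(A/A_k)\,dV+\int_0^b(A_k-A)g .$$
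We have $\log(A/A_k)\ge-2\log\{(A+A_k)/(2A)\}$. The right side has supremum norm and variation $O(\log n)$ on $[1/n,1]$. Replacing $dV$ by $gA\,dt$ in its integral therefore costs $O(1/m)$. Since $y-\log(1+y)\gtrsim(\sqrt{1+2y}-1)^2$ for $y\ge-1/2$,
$$\int_0^b(\sqrt{A_k}-\sqrt A)^2\lesssim\Gamma_k+C/m. \tag{A.2}$$
Take $b=1$, average over $z$ and add the analogous inequality for $S_k$. The terms linear in $A_k-A$ and $S_k-S$ cancel, leaving $\ell(p)-\ell(p_k)$. $\square$

**Lemma A.3.** *Fix $z$ and $0<a\le1/2$. Suppose that $\int_0^{1-k^{-a}}(\sqrt{A_k}-\sqrt A)^2\lesssim k^{-2a}$ for all $k$. Then, for some $C_1$ and all intervals $B$,*
$$\Big|\int_B\frac{dV}{A_k}-\int_Bg\Big|\lesssim\begin{cases}k^{-a}\log k,&B\subset[C_1k^{-a},1],\\ k^{-a/3},&B\subset[0,1].\end{cases}$$
*The same holds, with time reversed, for $(S_k,S,V_0)$.*

**Proof.** If $t\le1/2$ and $A_k(t)/A(t)$ is below a small constant, monotonicity gives $\int_{t/2}^t(\sqrt{A_k}-\sqrt A)^2\gtrsim t^2$. Hence $A_k\gtrsim A$ on $[\tau_k,1]$, where $\tau_k=C_1k^{-a}$. On that interval $|A/A_k-1|\lesssim\min(1,|\sqrt{A_k}-\sqrt A|/\sqrt A)$. The first bound follows from the Cauchy–Schwarz inequality, as $\xi$ contributes $O(\eta/\tau_k)$.

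By (2.2),
$$R_{k+1}(0)\le R_{k+1}(\tau_k)+\int_{[0,\tau_k)}\frac{dV}{A_kR_k}\le R_{k+1}(\tau_k)+\log\frac{R_k(0)}{R_k(\tau_k)} .$$
So $x_k=(R_k(0)-1)_+$ satisfies $x_{k+1}\le\log(1+x_k)+Ck^{-2a/3}$. This sequence is bounded, and $x-\log(1+x)\gtrsim x^2$ for bounded $x\ge0$. Induction gives $x_k\lesssim k^{-a/3}$, which bounds the mass of $dV/A_k$ on $[0,\tau_k)$. $\square$

Lemmas A.2 and A.3 give
$$|Q_k-G|\lesssim k^{-1/2}\log k\ \text{ on }[0,1-C_1k^{-1/2}],\qquad |Q_k-G|\lesssim k^{-1/6}\ \text{ on }[0,1]. \tag{A.3}$$
As $G(1/2)<1$, (A.1) now shows that $A_k(1/2)\lesssim1$ and $1+v_k\gtrsim1$. We next pass from averages over the cells to each separate cell, without losing a factor $K$.

**Lemma A.4.** *Let $c=1/30$. Then $|v_k|\lesssim k^{-c}$ on $[0,1]^2$. For compact $J\subset(0,1)$, uniformly in $z$,*
$$\sup_J|e_k|\lesssim k^{-c},\qquad\sum_{k\le l}\int_Jp_kv_k^2\,dx\lesssim l^{0+}.$$

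**Proof.** Fix $z$ and a large $l$, and put $b=b_l=1-l^{-1/2}\log^2l$.

*The mass of the cell.* By (2.2), $A_k(b)/S_k(b)$ increases by at most $V[0,1]/V_0[b,1]\lesssim l$ per step. So $A_k(b)\lesssim l^2$ for $k\le l$.

Cover $[1/2,b]$ by $O(\log l)$ intervals $[1-(1+\delta)d,1-d]$ with $d\ge1-b$. If such an interval has $p_k$-mass at least $C_0$, then $R_k\lesssim\delta d+d/C_0+\eta$ on it. For small $\delta$, large $C_0$ and $l/4\le k\le l$, (A.3) then gives $-v_k\gtrsim d$ there, so the mass decreases geometrically. If the mass is below $C_0$, it is $O(1)$ after the next step. Since $ld\ge\sqrt l$, it follows that $A_k(b)\lesssim\log l$ for $\lfloor l/2\rfloor\le k\le l$. We restrict $k$ to this range.

*Approximate ascent.* On $[0,b]$, put $G^b=G(b)-G$ and write
$$1+v_k=M_k+\epsilon_k,\qquad M_k(x)=\int_{[x,b]}dV/A_k+1-G^b(x).$$
By (A.3), $|\epsilon_k|\lesssim l^{-1/2+}$. Jensen's inequality for $\log(A_{k+1}/A_k)$ gives
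$$\Gamma_k-\Gamma_{k+1}\ge\int_0^bp_k\{(G^b+v_k-\epsilon_k)\log(1+v_k)-G^bv_k\}.$$
Replacing $G^b$ by $1$ decreases the integrand. Moreover $(1+v_k)\log(1+v_k)-v_k\gtrsim\log^2(1+v_k)$. Hence
$$\Gamma_{k+1}+C^{-1}\int_0^bp_k\log^2(1+v_k)\le\Gamma_k+O(l^{-1+}). \tag{A.4}$$

*Entropy.* Let $M\le3$ be $M_k$ computed from $A$, and put $\Phi_k^b=\int_0^b(p_k-pM\log p_k)\ge-C$. Jensen's inequality, as in Lemma A.2, and $M\log M\ge M-1$ give
$$\int_0^bpM\log M_k-\int_0^bp_k(M_k-1)\ge\Gamma_k .$$
Thus $\Delta\Phi_k^b\le-\Gamma_k+O(l^{-1/2+})$.

At $k=\lfloor l/2\rfloor$, replacing $b_l$ by $b_k$ changes $\Phi_k^b$ by $O(l^{1/2+})$. Indeed, $b$ and $M$ change by $O(l^{-1/2+})$, while $-Cl\le\log p_k\le p_k$. Since $\Gamma_k\ge-C/m$, recursion over $l,\lfloor l/2\rfloor,\dots$ gives $\sum_{\lfloor l/2\rfloor\le k<l}\Gamma_k\lesssim l^{1/2+}$.

Among the last $l^{3/4}$ indices there is therefore one with $\Gamma_k\lesssim l^{-1/4+}$. By (A.4), also $\Gamma_l\lesssim l^{-1/4+}$. Now (A.2) shows that Lemma A.3 applies with $a=1/10$, which bounds $v_k$. Since $A_k$ is monotone and $A$ is Lipschitz, (A.2) also gives $\sup_J|e_k|\lesssim k^{-1/15}$.

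Finally, $\Gamma_{\lfloor l/2\rfloor}\lesssim\log l$, because $V[0,t]\le A_k(t)\lesssim\log l$. Summing (A.4), first within and then over dyadic blocks, proves the last assertion. $\square$

The next lemma says that the iterates are smooth in $k$, even where they are far from $p$. This will keep the boundary from affecting the interior.

**Lemma A.5.** *For every $a>0$ there is a $j$ such that $\iint|\Delta^jp_k|\lesssim k^{-a}$.*

**Proof.** Suppose that $\|\Delta^{j_0}p_k/p_k\|_{L_2(p_k)}\lesssim k^{-a}$, as is true for $a=0$ and $j_0=1$. It suffices to obtain the exponent $a+c/3$ for a higher difference.

Fix a large $l$. For $l\le k\le l+O(l^{c/2})$ write $p_k=p_l(1+y_k)$, so that $\|y_k\|_\infty\lesssim l^{-c/2}$. Let $Py$ be the conditional expectation under $p_l$ of $y(X,Y)$ given a binned observation. View $P$ as a map from $L_2(p_l)$ to the $L_2$ space of the empirical distribution. Then $P1=1$ and $P^*1=1+v_l$. Hence both maps are bounded in supremum norm, and $0\le P^*P\le3/2$.

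The iteration reads $1+y_{k+1}=(1+y_k)P^*\{1/(1+Py_k)\}$. Expanding the geometric series gives
$$y_{k+1}=v_l+(1-P^*P)y_k+v_ly_k+\text{terms of degree at least two in }y_k .$$
Truncate at a degree $i$ for which the remainder is uniformly $O(l^{-a-c})$, and apply $\Delta^j$ with $j=ij_0$. In each term of the discrete Leibniz formula, one factor is differenced at least $j_0$ times and is $O(l^{-a})$ in $L_2$. The other factors are uniformly $O(l^{-c/2})$. Thus $x_k=\Delta^jy_k$ satisfies
$$x_{k+1}=(1-P^*P)x_k+O(l^{-a-c/2})\quad\text{in }L_2(p_l).$$
Since $\|P^*P(1-P^*P)^s\|\lesssim1/s$, we get $\|\Delta x_k\|\lesssim l^{-a-c/2}\log l$ when $k-l\asymp l^{c/2}$. Every large $k$ is of this form, and $p_k\asymp p_l$. $\square$

From here on, intervals are compact subintervals of the interior of $I$. The norms $\|\cdot\|_2$ and $\|\cdot\|_\infty$ are taken in time over such an interval, and $\chi$ denotes a smooth cutoff with values in $[0,1]$.

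Differentiation of the multiplier in (2.1) gives
$$dv_k=y_k\,dt-d\xi/A_k+d\xi_0/S_k,\qquad y_k=g(e_k/A_k+\langle e_k\rangle/S_k). \tag{A.5}$$
Linear interpolation at a mesh of order $m^{-1/2}$ splits $\xi$, and likewise $\xi_0$, as
$$\xi=\xi^{(1)}+\xi^{(2)},\qquad|(\xi^{(1)})'|\lesssim\eta,\qquad|\xi^{(2)}|\lesssim m^{-1/2}\eta. \tag{A.6}$$
The functions $1/A_k$ and $1/S_k$ are bounded and monotone on $I$. Integrating the second parts by parts, we obtain $w_k$ with
$$v_k=w_k+O(m^{-1/2}\eta),\qquad w_k'=y_k+O(\eta). \tag{A.7}$$
Note also that $\|\langle e_k\rangle\|_2^2\lesssim1/k$, by Lemma A.2.

**Lemma A.6.** *On every interval, $\sum_{k\le l}(\|e_k\|_2^2+\|w_k\|_\infty^2)\lesssim l^{0+}$, uniformly in $z$.*

**Proof.** We have $\int\chi p_kv_k=-\int\chi'\Delta e_k$ and $\int\chi p_k\gtrsim1$. With (A.7), this gives
$$\|w_k\|_\infty+\|w_k'\|_2\lesssim\|e_k\|_2+\|e_{k+1}\|_2+k^{-1/2}. \tag{A.8}$$
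The nonnegative quantity $\int\chi^2p(r_k-\varphi_k)$ has increment at most $\int\chi^2(e_k'v_k+Cv_k^2)$. By (A.7) and integration by parts, this is at most
$$-C^{-1}\int\chi^2e_k^2+C\int_{\operatorname{supp}\chi}w_k^2+C/k .$$
For a cutoff $\chi_1$ equal to one on the support of $\chi$,
$$\int\chi_1pw_k^2=\int\chi_1p_kw_k^2+\int e_k(\chi_1w_k^2)' .$$
Lemma A.4 and (A.8) now show that, for $J$ in the interior of $J_1$,
$$\sum_{k\le l}\int_Je_k^2\lesssim l^{0+}+\sum_{k\le l}k^{-c}\int_{J_1}e_k^2 .$$
Starting from the bound $O(l)$, finitely many applications on nested intervals prove the claim for $e_k$. The claim for $w_k$ follows from (A.8). $\square$

Put $\psi_k=\varphi_0+\sum_{i<k}\log(1+w_i)$, so that
$$|\psi_k-\varphi_k|\lesssim km^{-1/2}\eta\lesssim m^{-1/2}. \tag{A.9}$$
The energy estimate below is a local analogue of the dual estimates for Bregman iterations in Burger, Resmerita and He (2007).

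**Lemma A.7.** *On every interval, $\|\psi_k'\|_2\lesssim k^{0+}$ and $\|\varphi_k\|_\infty\lesssim k^{-c/5}$, uniformly in $z$.*

**Proof.** We omit the index $k$ where possible. Put $\omega=\chi^{16}$, $d=\varphi r\ge0$ and $D_k=\int\omega^2d$. Then $d\gtrsim\min(|\varphi|,\varphi^2)+\min(|r|,r^2)$. By (A.7),
$$\Delta\psi'=We+\rho,\qquad|\rho|\lesssim(|e|+|\langle e\rangle|+|w|)(|e|+|\langle e\rangle|)+\eta .$$

Integrate $(\omega^2e_+^2)'$ from the right and $(\omega^2e_-^2)'$ from the left. In both upper bounds only the negative part of $e'=pr$ occurs, and $r_-^2\lesssim d$ because $r\ge-1$. Hence
$$\|\omega e\|_\infty^2\lesssim\|e\|_2D_k^{1/2}+\|e\|_2^2 .$$
With $D=\sup_z\sum_{k<l}D_k$, Lemma A.6 and the Cauchy–Schwarz inequality give
$$\sup_z\sum_{k<l}\|\omega\rho_k\|_2\lesssim l^{0+}(1+D^{1/4}). \tag{A.10}$$

For a large constant $C_2$, define
$$\mathcal E_k(z)=\int\omega^2\Big\{\frac Ag(\psi'-\langle A\psi'\rangle)^2+C_2\langle\psi'W^{-1}\psi'\rangle\Big\}\gtrsim\|\omega\psi'\|_2^2,$$
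and let $\mathcal E=\sup_z\max_{k\le l}\mathcal E_k$. By (3.2), the first-order contribution of $We$ to $\Delta\mathcal E_k$ is
$$2\int\omega^2\{(\psi'-\langle A\psi'\rangle)e+C_2\langle\psi'e\rangle\}.$$
Integrate by parts and replace $\psi$ by $\varphi$. The main term is
$$-2\int\omega^2\{p(\varphi-\langle A\varphi\rangle)r+C_2\langle pd\rangle\}.$$
Since $r=e^\varphi-1$ is increasing in $\varphi$ and has the same sign, $\varphi(z')r(z)\le d(z)+d(z')$ for all $z,z'$. Therefore
$$(\varphi-\langle A\varphi\rangle)r\ge Sd-\langle Ad\rangle .$$
For large $C_2$, the main term is thus at most $-C^{-1}(D_k+\langle D_k\rangle)$.

The remaining terms from this integration by parts are absorbed using (A.9) and, for small $\delta>0$,
$$m^{-1/2}|r|\le\delta d+C/m,\qquad\chi^{31}|\varphi(z')e(z)|\le\delta\omega^2d(z')+Ce(z)^2 .$$
The second inequality is immediate when $|\varphi|\le1$. Otherwise use Young's inequality $\chi^{31}|e|\le\delta\chi^{32}+Ce^{32}$, together with $|\varphi|\lesssim k$ and $e^{30}\lesssim1/k$.

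The terms quadratic in $\Delta\psi'$ sum to $O(l^{0+})$ by Lemma A.6, and those linear in $\rho$ are bounded by (A.10). Summing over $k<l$, we find
$$\mathcal E+D\lesssim l^{0+}\{1+\mathcal E^{1/2}(1+D^{1/4})\},$$
so that $\mathcal E\lesssim l^{0+}$.

On an interval of length $k^{-c/2}$, the oscillation of $\varphi_k$ is consequently $O(k^{-c/4+})$. The $p$-weighted mean of $r_k$ there is $O(k^{-c/2})$, by Lemma A.4. This bounds $\varphi_k$. $\square$

## B The linearized iteration

Put $u_k=1/A-1/A_k$ and $u_k^0=1/S-1/S_k$. Then (A.5) becomes
$$v_k'=We_k-\zeta'+N_k',\qquad dN_k=u_k(d\xi-ge_k\,dt)-u_k^0(d\xi_0+g\langle e_k\rangle\,dt). \tag{B.1}$$
Derivatives are taken in the sense of distributions, and $N_k$ and $\zeta$ vanish at the left endpoint of the interval considered. Since $\Delta e_k'=p(1+r_k)v_k$, we have the exact equation
$$-(\Delta e_k'/p)'=-We_k+(\zeta-Y_k)',\qquad Y_k=N_k+r_kv_k. \tag{B.2}$$

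Let $\Pi u=\langle Au\rangle-\int^{t}\langle pu\rangle$, so that $(\Pi u)'=\langle Au'\rangle$. By (3.2), equation (B.2) remains true after the substitution
$$(W,\ \zeta,\ Y_k)\longmapsto\big(g/A,\ \zeta-\Pi\zeta,\ Y_k+\Pi(v_k-N_k)\big). \tag{B.3}$$
This gives a scalar equation for each cell.

Because the noise is rough, we measure smoothness only down to the scale $l^{-1/2}$, where $l\le m$. For integers $s\ge1$, define
$$[u]_s=\inf_a\{\|a\|_{H^s}+l^{s/2}\|u-a\|_2\},\qquad[u]_0=\|u\|_2 .$$
These are the usual $K$-functionals (DeVore and Lorentz, 1993, Chapter 6). On the line they correspond to the Fourier weight $\min(1+|\omega|,\sqrt l)^s$. For $0<\tau\le1$ they satisfy
$$\begin{gathered}[u]_s\lesssim[u]_{s+1}\lesssim\|u\|_2+[u']_s,\qquad[u]_q\lesssim l^{(q-1)/2}[u]_1,\\ [u]_{q-1}\lesssim\tau^2[u]_{q+1}+\tau^{1-q}\|u\|_2,\qquad\|u'\|_2\lesssim l^{1/2}\|u\|_2+l^{-s/2}[u']_s .\end{gathered}\tag{B.4}$$

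Up to a constant, the infimum is attained by smoothing an extension of $u$ with a kernel of order $s$, and then $\|a\|_\infty\lesssim\|u\|_\infty$. The standard product and composition inequalities in $H^s$ therefore give
$$[uv]_s\lesssim\|u\|_\infty[v]_s+\|v\|_\infty[u]_s,\qquad[\Phi(u)]_s\lesssim[u]_s. \tag{B.5}$$
Here $\Phi(0)=0$, and $\Phi$ is smooth on a fixed compact interval containing zero and the range of $u$. Multiplication by a fixed $H^q$ function is bounded for $s\le q$. By (A.6), $[\xi]_1+[\xi_0]_1+[\zeta]_1\lesssim\eta$.

**Lemma B.1.** *Let $J$ be so short that $L\ge4$, and let $J'$ lie in its interior. Put $e_l^*=e_l-e_l^{\rm lin}$ and $T_s=1+\sum_{k\le l}[Y_k]_s$, where $s\in\{1,q\}$. With norms on $J'$ on the left and on $J$ on the right,*
$$\begin{aligned}\|e_l^{\rm lin}\|_2&\lesssim\eta\log l,\qquad\|(\Delta e_l^{\rm lin})'\|_2\lesssim l^{-1/2}\eta,\\ \|e_l^*\|_2&\lesssim l^{-(s+1)/2}T_s+\log l\max_{l/2\le k\le l}[Y_k]_1,\\ \|(\Delta e_l^*)'\|_2&\lesssim l^{-(s+2)/2}T_s+\log l\max_{l/2\le k\le l}\|Y_k\|_2,\\ \|e_l^*\|_\infty&\lesssim l^{-(2s+1)/4}T_s+l^{3/4}\max_{l/2\le k\le l}\|Y_k\|_2 .\end{aligned}$$
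*Here each norm, as a function of $z$, is measured in $L_2(dz)$. After the substitution (B.3), the same holds in $L_\nu(dz)$ for every $1\le\nu<\infty$.*

**Proof.** Both cases are treated in the same way; note that the scalar operators are also at least $4$, since $W\ge g/A$. Put $B=L^{-1}$ and $U=1-B$, and let $\mathcal GY\in H_0^1$ solve $-(u'/p)'=Y'$. Let $h_k$ solve $(h_k'/p)'=0$ and agree with $\Delta e_k$ at the endpoints of $J$. Then (B.2) says that $\Delta e_k=-Be_k+\mathcal G(\zeta-Y_k)+h_k$. Hence
$$e_l^{\rm lin}=\sum_{j<l}U^j\mathcal G\zeta,\qquad e_l^*=U^le_0-\sum_{k<l}U^{l-1-k}\mathcal GY_k+\sum_{k<l}U^{l-1-k}h_k. \tag{B.6}$$

*Sources away from $J'$.* For $i\ge0$, define the polynomials
$$\pi_{j,i}(x)=x^{-i}\Big\{(1-x)^j-\sum_{a<i}\binom ja(-x)^a\Big\}.$$
We claim that, if $u$ vanishes on a fixed neighborhood of $J'$, then
$$\|\pi_{j,i}(B)u\|_{H^1(J')}\lesssim j^{-a}\|u\|_2\quad\text{for every }i\text{ and }a. \tag{B.7}$$
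We use the finite propagation speed method of Cheeger, Gromov and Taylor (1982).

The function $\pi_{j,i}(\omega^{-2})$ equals $\omega^{2i}(1-\omega^{-2})^j$ minus a polynomial of degree at most $2i$. Multiply the first term by a smooth even function that is zero for $|\omega|\le\sqrt2$ and one for $|\omega|\ge2$. The resulting difference $\phi$ satisfies $\phi(\sqrt L)=\pi_{j,i}(B)$. For $b>2i+1$, Cauchy's estimates on discs of radius $|\omega|/10$ give
$$\|\phi^{(b)}\|_1\lesssim\int_{\sqrt2}^\infty\omega^{2i-b}e^{-j/(C\omega^2)}\,d\omega\lesssim j^{(2i+1-b)/2}.$$

By Fourier inversion, $\phi(\sqrt L)-\phi(\infty)$ is an integral of the contractions $\cos(\tau\sqrt L)$, with weight at most $|\tau|^{-b}\|\phi^{(b)}\|_1$. The wave equation for $L$ has propagation speed bounded in terms of the bounds on $p$ and $W$. So $\cos(\tau\sqrt L)u$ vanishes on $J'$ for $|\tau|$ below a fixed positive number. This proves (B.7) in $L_2(J')$. The $H^1$ bound follows because $L\pi_{j,i}(B)u=\pi_{j,i+1}(B)u$ on $J'$.

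*The boundary term.* Let $\chi$ be supported in the interior of $J$ and equal to one near $J'$. If $(h'/p)'=0$, then $h=(1-\chi)h+BL(\chi h)$, where $(1-\chi)h$ and $L(\chi h)$ vanish near $J'$. Since $x\pi_{j,i}(x)=\pi_{j,i-1}(x)-\pi_{j,i-1}(0)$, the bound (B.7) also holds for such $h$ when $i\ge1$.

Set $h_k=0$ for $k<0$. As $\pi_{j+1,i+1}-\pi_{j,i+1}=-\pi_{j,i}$, summation by parts gives
$$\sum_{k<l}U^{l-1-k}h_k=(-1)^i\sum_{k=-i}^{l-1}\pi_{l-1-k,i}(B)\Delta^ih_k .$$
The $h_k$ are uniformly bounded and depend linearly on the endpoint values of $\Delta A_k$. Given $a$ and $\nu$, Lemma A.5 thus provides an $i$ with $\|\Delta^ih_k\|_2\lesssim k^{-a}$ in $L_\nu(dz)$. Use this for $k>l/2$, and the decay in (B.7) for $k\le l/2$. The boundary term is then $O(l^{-a})$ in $H^1(J')$, for every $a$.

*The other terms.* For $s\in\{0,1,q\}$ and $j\le l$, we have on $J'$
$$j^{1/2}\|U^j\mathcal GY\|_2+\|(U^j\mathcal GY)'\|_2+j\|(BU^j\mathcal GY)'\|_2\lesssim j^{-s/2}[Y]_s. \tag{B.8}$$
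For $s=0$ this follows from $\|L^{1/2}\mathcal GY\|_2\lesssim\|Y\|_2$ and $\|B^aU^j\|\lesssim j^{-a}$.

For $s\ge1$, first let $Y\in H^s$. Compactly supported $u$ satisfy $\|L^{b/2}u\|_2\lesssim\|u\|_{H^b}$ for integers $0\le b\le q+1$, by (F.1) and (G.1). Apply this to $W^{-1}(\chi Y)'$, and apply (B.7) to $W^{-1}((1-\chi)Y)'$. This gives (B.8) with $\|Y\|_{H^s}$ on the right. Combining it with the case $s=0$ proves (B.8), as $j\le l$.

In the same way, $U^je_0$ satisfies (B.8) with right side $j^{-q/2}$. Now split the sums over $k$ in (B.6) at $l/2$. Use $U^{j+1}-U^j=-BU^j$ for the differences, and $\|u\|_\infty^2\lesssim\|u\|_2\|u\|_{H^1}$ for the supremum norm. $\square$

Assume from now on that $\eta\le m^{-\alpha_*}$, as in Lemma 3.1. We consider pairs with $0<\alpha\le\alpha_*$ and $\alpha\le\beta\le\alpha+1/2$. Let $P_\nu(\alpha,\beta)$ be the statement that, on every interval and for $k\le m$,
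$$\|e_k\|_2\lesssim k^{-\alpha+},\qquad\|v_k\|_2\lesssim k^{-\beta+}\qquad\text{in }L_\nu(dz).$$
Let $P(\alpha,\beta)$ mean that this holds for all finite $\nu$. For $k\le l\le m$, put
$$\Lambda_k=k^{(q-1)/2-\alpha+}+l^{(q-1)/2-\alpha}.$$
Let $\theta_k$ be the sum of $\|r_k\|_\infty+\|e_k\|_\infty$ and its average over $z$.

**Lemma B.2.** *Under $P_\nu(\alpha,\beta)$ we have, in $L_\nu(dz)$,*
$$\begin{gathered}[v_k]_1\lesssim k^{-\alpha+},\qquad\|v_k\|_\infty\lesssim k^{-(\alpha+\beta)/2+},\\ [e_k]_{q-1}+[v_k]_q+[N_k]_q+k^{-1}[r_k]_q\lesssim\Lambda_k.\end{gathered}\tag{B.9}$$
*If $P(\alpha,\beta)$ holds and $\theta_k\lesssim k^{-\vartheta}$ in every $L_\nu(dz)$, then in every $L_\nu(dz)$*
$$\begin{aligned}\|Y_k\|_2&\lesssim k^{-2\alpha+}+k^{-\beta-\vartheta+},\\ [Y_k]_1&\lesssim k^{-\alpha-\vartheta+}+k^{-(\alpha+\beta)/2+},\\ [Y_k]_q&\lesssim(k^{-\vartheta}+k^{1-(\alpha+\beta)/2+})\Lambda_k .\end{aligned}\tag{B.10}$$
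*The same bounds hold for $N_k$.*

**Proof.** The first line of (B.9) follows from (A.7) and $\|w\|_\infty^2\lesssim\|w\|_2\|w\|_{H^1}$.

In the next two displays, each norm of $e_k$ or $r_k$ stands for that norm plus its average over $z$. The functions $u_k$, $u_k^0$ and their derivatives are $O(\theta_k)$. Inserting (A.6) in (B.1) gives
$$\|N_k\|_\infty\lesssim(\|e_k\|_2+\eta)^2+m^{-1/2}\eta\theta_k,\qquad[N_k]_1\lesssim\theta_k(\|e_k\|_2+\eta).$$
Writing $\int u\,d\xi=u\xi-\int u'\xi$, up to a constant, and using (B.4) and (B.5), we also get
$$[N_k]_q\lesssim\theta_k([e_k]_{q-1}+l^{(q-1)/2}\eta)+m^{-1/4}\eta\,(1+[r_k]_q).$$
Here $\theta_k\lesssim1$ uniformly in $z$, by Lemma A.7, and $m^{-1/4}\eta\lesssim k^{-5/4}$.

By (B.4) with $\tau^2=k^{-1-\delta}$,
$$[e_k]_{q-1}\lesssim k^{-1-\delta}(1+[r_k]_q)+k^{(q-1)(1+\delta)/2}\|e_k\|_2 .$$
In $L_\nu(dz)$ and for small $\delta$, (B.1) therefore gives $[v_k]_q\lesssim\Lambda_k+k^{-1-\delta}(1+[r_k]_q)$. From $\varphi_k=\varphi_0+\sum_{i<k}\log(1+v_i)$ we have $[r_k]_q\lesssim1+\sum_{i<k}[v_i]_q$. Since $\alpha\le(q+1)/2$, Gronwall's inequality gives $1+[r_k]_q\lesssim k\Lambda_k$, and (B.9) follows.

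For (B.10), apply Hölder's inequality in $z$ to the bounds for $N_k$, using $m^{-1/4}\eta\lesssim k^{-(\alpha+\beta)/2}$. For $r_kv_k$ use (B.5), together with the bound $[r_k]_1\lesssim k^{0+}$ from Lemma A.7 and (A.9). $\square$

**Lemma B.3.** *$P(\alpha_*,\alpha_*+1/2)$ holds.*

**Proof.** Put $\vartheta=c/5$. Lemmas A.4 and A.7 give $P(\vartheta,\vartheta)$ and $\theta_k\lesssim k^{-\vartheta}$. Assume $P(\alpha,\beta)$, and let $(\alpha',\beta')$ be a pair in the allowed range with
$$\alpha\le\alpha'\le\min\{\alpha+\vartheta,(\alpha+\beta)/2\},\qquad\beta'\le\min\{\beta+\vartheta,2\alpha\},$$
and with $\alpha'\le1$ if $\alpha<1$. Take $s=1$ if $\alpha<1$ and $s=q$ otherwise. By (B.10), both $Y_k$ and $N_k$ satisfy
$$\|Y_k\|_2\lesssim k^{-\beta'+},\qquad[Y_k]_1\lesssim k^{-\alpha'+},\qquad\sum_{k\le l}[Y_k]_s\lesssim l^{(s+1)/2-\alpha'+}. \tag{B.11}$$

Since $|v_k|\lesssim|\Delta e_k'|$, Lemma B.1 and a finite covering give $P_2(\alpha',\beta')$. By (B.9) with $\nu=2$, the term $\Pi(v_k-N_k)$, which does not depend on $z$, then satisfies (B.11) as well. The scalar case of Lemma B.1 now gives $P(\alpha',\beta')$.

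For fixed $\alpha$, finitely many such steps raise $\beta$ to $\alpha+\min(\alpha,1/2)$. We can then raise $\alpha$ by $\vartheta/2$, stopping at $1$ and at $\alpha_*$. Finitely many repetitions prove the lemma. $\square$

**Proof of Lemma 3.1.** Write $\alpha=\alpha_*$. We first improve the bound for $\theta_k$, taking $l=k$. By (A.7),
$$\psi_k'=\varphi_0'+\sum_{i<k}\frac{y_i}{1+v_i}+O(k\eta).$$
Lemma B.3, (B.5) and (B.9) therefore give
$$[\psi_k']_{q-1}+[e_k']_q\lesssim k^{(q+1)/2-\alpha+}.$$
Apply the last inequality of (B.4) to $e_k$, and then, using (A.9), to $\psi_k$. This yields $\|r_k\|_2+\|\psi_k\|_2\lesssim k^{1/2-\alpha+}$ and $\|\psi_k'\|_2\lesssim k^{1-\alpha+}$. Hence $\theta_k\lesssim k^{3/4-\alpha+}$ in every $L_\nu(dz)$.

Now take $l=m$ in (B.10). We obtain $\|Y_k\|_2\lesssim k^{1/4-2\alpha+}$ and $[Y_k]_q\lesssim k^{3/4-\alpha+}\Lambda_k$, so that
$$T_q\lesssim1+m^{(2q+5)/4-2\alpha+}+m^{(q-1)/2-\alpha}.$$
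The last inequality of Lemma B.1, with $s=q$ and $t_0\in J'$, gives the result. $\square$
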